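\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ttl}[1]{\mbox{}\textit{(#1).}}
\newcommand{\fin}{\hfill$\bullet$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nd}{\mathcal{N}^{\mathrm d}_n}
\newcommand{\Nc}{\mathcal{N}^{\mathrm c}_n}

\begin{document}
\title{Sharp scaling laws for the control energy of\\
bounded contractive bilinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a fixed number of bilinear inputs can
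reduce the energy needed to control a network of $n$ nodes. We consider
uniformly contractive networks with uniformly bounded system matrices,
leave the horizon free, and count the energy of all inputs. In discrete
time, the least energy with which such a network can reach every target
in the unit ball is asymptotic to $(1-\rho)^2n/(mf^2)$. Here $\rho$ is
the contraction factor, $m$ the number of inputs, and $f$ the modulation
strength. In continuous time, with decay rate $\gamma$, $p$ bilinear
inputs and at least one further linear input, it is asymptotic to
$2\gamma(\log n)^2/(f^2\log(p+1))$. Thus every such class of networks is
difficult to control, but the exponential cost familiar from linear
networks disappears. The improvement is available on every bounded-degree
network whose nodes lie within $D$ uniformly weighted edges of a driver
node. One suitably designed bilinear input gives energy $O(n)$ in
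discrete time and, acting on self-loops only, $O(D\log n)$ in continuous
time.
\end{abstract}

\section{Introduction}

Steering a large network from a few nodes is often possible in principle
and prohibitively expensive in practice. Some actuators, however, do more
than inject a signal: they change the couplings between nodes, as in
models of effective connectivity in the brain~\cite{FHP}. The dynamics
are then bilinear. It is natural to ask whether a few such actuators can
keep the control energy bounded as the network grows and, if they cannot,
what the slowest possible growth is. We answer both questions for bounded
contractive networks.

\subsubsection*{Literature review}
For stable symmetric linear networks with a fixed number of driver nodes,
the worst-case energy is exponential in the number of
nodes~\cite{PZB,Yan}. Temporal networks can be much cheaper to
control~\cite{Li,Li2}, but in those works the changes of topology are
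prescribed and carry no cost. For bilinear systems, the reachability
Gramian $\W$ gives lower bounds on the energy near the
origin~\cite{GM,BD}, and Redmann~\cite{Red} obtained a global lower bound
in continuous time.

The closest work is that of Zhao and Cort\'es~\cite{ZC}. They bound the
energy from below in terms of $\W$ when the input amplitude is small, and
they call a class of networks difficult to control if its worst-case
energy is unbounded in the size. They show that modulating finitely many
edges leaves a symmetric network difficult to control, and that a weak
uniform modulation of its self-loops leaves $\lambda_{\min}(\W)$
exponentially small. They also give a network in which one input
modulates every link of a line and $\lambda_{\min}(\W)$ is numerically
constant, and they regard it as easy to control. Since the Gramian is
only known to bound the energy from below, the true cost of
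network-wide modulation is left undetermined.

Our lower bounds can be seen as quantitative relatives of the obstruction
of Ball, Marsden and Slemrod~\cite{BMS} to bilinear controllability in
infinite dimensions. Covering numbers were used to rule out exact
controllability in~\cite{Shi}. We rely on Warren's count of sign
patterns~\cite{War} and on Chen--Fliess expansions~\cite{Chen,Fli}. The
trade-off between subdividing a path and retaining more of its iterated
integrals is studied in~\cite{FPL}; our argument repeats it over many
scales. Among our constructions, the discrete-time one is in the spirit
of Coron's return method~\cite{Cor}. The use of a constant multiplicative
input to amplify a small state is familiar from~\cite{Kha}.

\subsubsection*{Statement of contributions}
Our first contribution is the exact asymptotic value of the least
worst-case energy over all uniformly contractive discrete-time networks
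with bounded actuators. It is linear in $n$, and the lower bound applies
to all but a vanishing fraction of the targets. In particular, the
network regarded as easy to control in~\cite{ZC} is difficult to control.
Our second contribution is the corresponding law in continuous time, for
bounded drift and at least one purely linear input. The order is now
$(\log n)^2$, again with an exact constant. It changes to $n^{2+o(1)}$ if
the modulation matrices must be skew-symmetric. Our third contribution
concerns a given bounded-degree network whose nodes are accessible from
one driver node through edges of weight bounded away from zero. One
bilinear input attains the optimal order in discrete time. It does so in
continuous time too if the access paths have logarithmic length. Along
the way we show that, for mean-square contractive continuous-time networks
with separate linear inputs and an amplifying bilinear input, the energy
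equals $\log(1/\lambda_{\min}(\W))$ up to a logarithmic factor.

\subsubsection*{Organization}
Section~\ref{sec:pf} defines the network classes and the energy.
Sections~\ref{sec:dt} and~\ref{sec:ct} prove the two scaling laws.
Section~\ref{sec:add} treats given networks and the Gramian, and
Section~\ref{sec:con} lists what remains open.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$
for the $\ell^1$ norm, $e_i$ for the canonical vectors, and $B_i$ for the
$i$-th column of $B$. Logarithms are natural. For a word
$w=i_1\dots i_k$, we set $|w|=k$ and $X_w=X_{i_1}\cdots X_{i_k}$; the
empty word $\emptyset$ gives the identity. The letters $c,C$ denote
positive constants that may change from line to line. They depend on the
fixed parameters of the statement at hand, but never on $n$ or on the
network.

\section{Problem formulation}\label{sec:pf}

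Fix integers $1\le p\le m$. For $u\in\R^m$, let
$M(u)=A+\sum_{j=1}^pu_jF_j$. A bilinear network $(A,F,B)$ has state
$x\in\R^n$, starts at $x(0)=0$, and obeys one of
\begin{align}
x(k+1)&=M(u(k))x(k)+Bu(k),\label{eq:dt}\\
\dot x(t)&=M(u(t))x(t)+Bu(t).\label{eq:ct}
\end{align}
Equation~\eqref{eq:dt} is the model of~\cite{ZC}. Scaling $F$ and $B$
rescales the energy, so we fix $f,b>0$ and require
\begin{equation}\label{eq:act}
\Big\|\sum_{j=1}^pu_jF_j\Big\|\le f\|u\|\quad\text{for all }u,
\qquad \|B\|\le b .
\end{equation}
Fix also $0<\rho<1$ and $0<\gamma<a$. The class $\Nd$ consists of the
networks~\eqref{eq:dt} with~\eqref{eq:act} and $\|A\|\le\rho$. The class
$\Nc$ consists of the networks~\eqref{eq:ct} with~\eqref{eq:act},
$\|A\|\le a$ and $A+A^T\le-2\gamma I$. For symmetric $A$, these are
uniform bounds on the spectrum. No sparsity is assumed, so one input may
modulate all interconnections.

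\begin{definition}\ttl{Worst-case energy}
Let $\Rc(E)$ be the set of states reachable in some finite time by an
input whose energy, $\sum_k\|u(k)\|^2$ or $\int\|u(t)\|^2dt$, is at most
$E$. The worst-case energy of the network is
\[
\En(A,F,B)=\inf\{E:\ \Rc(E)\text{ contains the unit ball}\}\in[0,\infty].
\]
Its infima over $\Nd$ and $\Nc$ are denoted $\En_n^{\mathrm d}$ and
$\En_n^{\mathrm c}$.
\end{definition}

Our goal is to find the growth of $\En_n^{\mathrm d}$ and
$\En_n^{\mathrm c}$ when all parameters other than $n$ are fixed.

\begin{remark}\ttl{Normalization of the target}
Definition~2 of~\cite{ZC} takes the supremum, over all targets $x_f$, of
the minimum energy divided by $\|x_f\|^2$. This quantity equals $\En$ for
linear networks and is at least $\En$ in general, so our lower bounds
apply to it. Our upper bounds concern $\En$ only. They do not assert that
the cost vanishes quadratically as $x_f\to0$.\fin
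\end{remark}

\section{Minimum input energy in discrete time}\label{sec:dt}

Setting $n$ coordinates with $m$ inputs takes about $n/m$ steps. To keep
the network from forgetting its past during that time, the modulation
must offset the contraction, which requires amplitude
$\bar u=(1-\rho)/f$. The next result shows that this accounts for the
entire cost.

\begin{theorem}\ttl{Discrete-time energy law}\label{th:dt}
For all $1\le p\le m$,
\[
\lim_{n\to\infty}\frac{\En_n^{\mathrm d}}{n}=\frac{(1-\rho)^2}{mf^2}.
\]
Moreover, if $\kappa>0$ is smaller than this limit and $n$ is large, then
for every network in $\Nd$ the set $\Rc(\kappa n)$ contains at most a
fraction $e^{-cn^2}$ of the volume of the unit ball.
\end{theorem}

\begin{IEEEproof}
For a horizon $K$, write $u^j=u(K-1-j)$ for $0\le j<K$ and $u^j=0$ for
$j\ge K$. The final state is
\begin{equation}\label{eq:final}
x=\sum_{j\ge0}M(u^0)\cdots M(u^{j-1})Bu^j .
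\end{equation}

\emph{Lower bound.} Choose $\theta\in(0,1)$ with
$\kappa<\theta^3\bar u^2/m$. Put $T=\lfloor\theta n/m\rfloor$ and
$E=\theta^2\bar u^2T$, so that $\kappa n\le E$ for large $n$. If the
energy is at most $E$ and $j\ge T$, the arithmetic--geometric mean and
Cauchy--Schwarz inequalities give
\[
\prod_{i<j}\|M(u^i)\|\le\big(\rho+f\sqrt{E/j}\big)^j\le\varrho^j,
\qquad \varrho=\rho+\theta(1-\rho)<1 .
\]
The terms $j\ge T$ in~\eqref{eq:final} therefore contribute at most
$\epsilon=b\sqrt E\varrho^T/(1-\varrho)\le e^{-cn}$. The remaining terms
define a polynomial map $P:\R^{mT}\to\R^n$ of degree at most $T$. Every
point of $\Rc(E)$ in the unit ball is within $\epsilon$ of a value of $P$
in $[-2,2]^n$.

Divide $\R^n$ into the half-open cubes of the grid
$\epsilon\mathbb Z^n$. The cube containing such a value is determined by
which of the inequalities $P_i\ge l\epsilon$ hold, where $1\le i\le n$
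and $l$ is an integer with $|l|\le3/\epsilon$. There are
$N\le7n/\epsilon$ of them. Warren's theorem~\cite{War} states that
$N\ge r$ real polynomials of degree at most $T$ in $r$ variables realize
at most $(4eTN/r)^r$ strict sign patterns. The same bound covers our weak
inequalities, because adding a small positive constant to every
polynomial turns each of the finitely many patterns into a strict one.
With $r=mT$, at most $(Cn/\epsilon)^{\theta n}$ cubes occur.

Enlarge these cubes to side $3\epsilon$. The unit ball has volume at
least $(2/\sqrt n)^n$, so the fraction of it contained in $\Rc(E)$ is at
most
\[
(Cn/\epsilon)^{\theta n}(3\epsilon\sqrt n/2)^n
\le(Cn^{3/2}\epsilon^{1-\theta})^n\le e^{-cn^2}.
\]

\emph{Upper bound.} Let $K=\lceil(n+1)/m\rceil$. We take the state space
to be an orthogonal sum of $m$ blocks, with coordinates numbered from
zero. The first block is $\{z\in\R^K:\sum_jz_j=0\}$, and it carries the
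cyclic shift $Ue_j=e_{j+1\bmod K}$. The other blocks have dimensions at
most $K$ that add up to $n-K+1$, and each carries the nilpotent forward
shift. Let $V$ be the direct sum of these shifts. Set $A=\rho V$,
$F_1=fV$, and $F_j=0$ for $j>1$. Let $B_1=\beta(e_0-e_1)$ in the first
block, with $\beta=b/\sqrt2$. For $i\ge2$, let $B_i=be_0$ in block $i$,
or $B_i=0$ if that block is empty. This network belongs to $\Nd$.

Use the horizon $K$, and put $\pi_0=1$ and
$\pi_{j+1}=(\rho+fu^j_1)\pi_j$. By~\eqref{eq:final}, coordinate $j$ of
block $i\ge2$ ends at $b\pi_ju^j_i$, and the first block ends at
\begin{equation}\label{eq:lin}
\frac\beta f(I-U)\sum_{j=0}^{K-1}(\pi_{j+1}-\rho\pi_j)e_j .
\end{equation}
This expression is linear in $\pi$, and the kernel of $I-U$ leaves one
parameter free.

Consider a target in the unit ball. Let $z$ be its first block, and let
$\xi_j\in\R^{m-1}$ collect coordinate $j$ of the other blocks, with zeros
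for absent coordinates. For $s\in[0,R]$, where $R=K^{1/4}$, define
\[
\pi_0=1,\qquad
\pi_{j+1}=\rho\pi_j+s+\frac f\beta\sum_{l=1}^jz_l\quad(0\le j<K).
\]
Then~\eqref{eq:lin} equals $z$; in coordinate zero this uses
$\sum_jz_j=0$. Write $\delta_j=\pi_{j+1}-\pi_j$. If
$\pi_1,\dots,\pi_{K-1}$ are nonzero, the target is reached by
\begin{equation}\label{eq:input}
u^j=\Big(\bar u+\frac{\delta_j}{f\pi_j},\ \frac{\xi_j}{b\pi_j}\Big).
\end{equation}

It remains to choose $s$. We have $\delta_0=s+\rho-1$ and
$\delta_j=\rho\delta_{j-1}+fz_j/\beta$. Hence
\[
|\delta_j|+\|\xi_j\|\le d_j\triangleq
R\rho^j+\frac f\beta\sum_{l=1}^j\rho^{j-l}|z_l|+\|\xi_j\|,
\qquad d\triangleq\sum_{j<K}d_j\le C\sqrt K .
\]
The $d_j$ are positive and independent of $s$. For $j\ge1$, $\pi_j$ is an
affine function of $s$ with slope at least one. Let $t=R/(4d)$, and
remove from $[0,R]$ every $s$ such that $|\pi_j|<td_j$ for some
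$1\le j<K$. The removed set has measure at most $2td=R/2$. Over the rest,
\[
\int\sum_{j=1}^{K-1}\frac{d_j^2}{\pi_j^2}\,ds
\le\sum_jd_j^2\,\frac2{td_j}\le\frac{8d^2}R .
\]
Some remaining $s$ thus makes the integrand at most
$16d^2/R^2\le C\sqrt K$. Also $d_0^2/\pi_0^2\le C\sqrt K$. For this $s$,
the input~\eqref{eq:input} is within $\ell^2$ distance $CK^{1/4}$ of the
constant input $(\bar u,0)$. Its energy is at most
$\bar u^2K+CK^{3/4}$, which proves the claim.
\end{IEEEproof}

\begin{example}\ttl{A network regarded as easy to control}
In Example~5 of~\cite{ZC}, $A$ is tridiagonal with entries $0.05$, $F$ is
the forward shift, and $B=e_1$. The computed $\lambda_{\min}(\W)$ does
not decay with $n$. However, Theorem~\ref{th:dt} applies with $\rho=0.15$
and $f=m=1$, and gives $\En\ge(0.7225-o(1))n$. If the bilinear and linear
terms receive independent inputs, half of this bound still holds.\fin
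\end{example}

\section{Minimum input energy in continuous time}\label{sec:ct}

In continuous time, an input can carry many degrees of freedom within a
short interval. Most of them have a very small effect on the state, and
the cost lies in amplifying that effect. Throughout this section,
\[
q=p+1,\qquad \mu=\frac{f^2}{4\gamma},\qquad X_0=A,\qquad X_j=F_j\quad(1\le j\le p).
\]

\begin{theorem}\ttl{Continuous-time energy law}\label{th:ct}
If $1\le p<m$, then
\[
\lim_{n\to\infty}\frac{\En_n^{\mathrm c}}{(\log n)^2}
=\frac{2\gamma}{f^2\log(p+1)} .
\]
Moreover, let $1\le p\le m$ and let $\kappa>0$ be smaller than the
right-hand side. Uniformly over $\Nc$, the set $\Rc(\kappa(\log n)^2)$
contains at most a fraction $2^{-n+o(n)}$ of the volume of the unit ball.
\end{theorem}

The proof requires some preparation, beginning with the lower bound. For
an integrable function $z=(z_0,\dots,z_m)$ on a compact interval, we call
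$\int\|z\|_1$ its length and set
\[
I_{i_1\dots i_k}(z)=\int_{t_1>\dots>t_k}z_{i_1}(t_1)\cdots z_{i_k}(t_k)\,dt_1\cdots dt_k .
\]
If $z$ has length $l$, then $\sum_{|w|=k}|I_w(z)|\le l^k/k!$. A word is
\emph{admissible} if all its letters, except possibly the last, lie in
$\{0,\dots,p\}$. Every factor of an admissible word is admissible. Let
$\Ic_k(z)$ be the vector of the $I_w(z)$ over the $(m+1)q^{k-1}$
admissible words with $k$ letters.

Let $\mathcal P$ be the set of all $z$ of length at most one. Define
$\Hc(k,\Lambda)$ as the logarithm of the least number of classes in a
partition of $\mathcal P$ such that
$\|\Ic_k(z)-\Ic_k(z')\|_1\le e^{-\Lambda}$ within each class. This
function is nondecreasing in $\Lambda$.

\begin{lemma}\ttl{Covering the iterated integrals}\label{le:cov}
For $k\ge1$ and $\Lambda\ge2$,
\[
\Hc(k,\Lambda)\le\exp\big(\sqrt{2\Lambda\log q}+C\Lambda^{1/4}\log(k\Lambda)\big).
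\]
\end{lemma}

\begin{IEEEproof}
The vector $\Ic_k(z)$ lies in an $\ell^1$ unit ball. Hence
$\Hc(k,-\log2)=0$ and, by the usual volume bound on covering numbers,
\begin{equation}\label{eq:vol}
\Hc(k,\Lambda)\le(m+1)q^{k-1}\log(1+4e^\Lambda)\qquad(\Lambda\in\R).
\end{equation}
Split $z,z'\in\mathcal P$ each into $N$ pieces of equal length, and write
the pieces as $y_i/N$ and $y_i'/N$ with $y_i,y_i'\in\mathcal P$. Chen's
identity~\cite{Chen} expresses $I_w(z)$ as a sum, over the factorizations
of $w$, of products of iterated integrals of the pieces. We replace the
pieces of $z$ by those of $z'$ one at a time. At each replacement the
other pieces have total length at most one, so
\[
\|\Ic_k(z)-\Ic_k(z')\|_1\le\sum_{i=1}^N\sum_{j=1}^k
\frac{N^{-j}}{(k-j)!}\|\Ic_j(y_i)-\Ic_j(y_i')\|_1 .
\]
The right-hand side is at most $e^{-\Lambda}$ if each difference in it is
at most $N^{j-1}e^{-\Lambda-1}$. Consequently,
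\begin{equation}\label{eq:rec}
\Hc(k,\Lambda)\le N\sum_{j=1}^k\Hc\big(j,\Lambda+1-(j-1)\log N\big).
\end{equation}

Fix an integer $\ell\ge2$. Put
$\Lambda_s=\frac12s(s-1)\ell^2\log q-\log2$ and
$\zeta_s=(m+1)\log(1+4e^{\Lambda_s+1})$. We claim that
\begin{equation}\label{eq:ind}
\Hc(k,\Lambda_s)\le\zeta_sk^sq^{\ell s}\qquad(k,s\ge1).
\end{equation}
The case $s=1$ is clear. Apply~\eqref{eq:rec} at $\Lambda_{s+1}$ with
$N=q^\ell$. By~\eqref{eq:vol}, a term with $j\le\ell s+1$ is at most
$\zeta_{s+1}q^{\ell s}$. In a term with $j\ge\ell s+2$, the second
argument is at most $\Lambda_s+1-\ell\log q\le\Lambda_s$, so the
induction hypothesis bounds it by $\zeta_sk^sq^{\ell s}$. Summing
proves~\eqref{eq:ind} for $s+1$.

Finally, take $s=\lceil\Lambda^{1/4}\rceil+1$ and
$\ell=\lceil\sqrt{2(\Lambda+1)/\log q}/(s-1)\rceil+1$. Then
$\Lambda\le\Lambda_s\le C\Lambda$ and
$\ell s\log q\le\sqrt{2\Lambda\log q}+C\Lambda^{1/4}$,
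so~\eqref{eq:ind} gives the result.
\end{IEEEproof}

\begin{proposition}\ttl{Covering the reachable set}\label{pr:cov}
Let $\Lambda=\mu E\ge2$. For every network in $\Nc$, the set $\Rc(E)$ is
a union of at most
\[
\exp\exp\big(\sqrt{2\Lambda\log q}+C\Lambda^{1/4}\log\Lambda\big)
\]
sets of diameter at most $1/2$.
\end{proposition}

\begin{IEEEproof}
For $0\le\theta<1$ we have
$f\|u\|-\gamma\le\mu\|u\|^2/(1-\theta)-\theta\gamma$. The transition
matrix of $M(u(\cdot))$ therefore satisfies
\begin{equation}\label{eq:gain}
\|\Phi(t,s)\|\le\exp\Big(\frac\mu{1-\theta}\int_s^t\|u\|^2-\theta\gamma(t-s)\Big).
\end{equation}
Shift the final time to $0$ and extend the input by zero to the past.
With $\theta=1/\Lambda$, \eqref{eq:gain} shows that the input before time
$-T$ contributes at most
$be^{\Lambda+2}\sqrt{E\Lambda/(2\gamma)}\,e^{-\gamma T/\Lambda}$ to the
final state. This is at most $1/8$ for $T=C\Lambda^2$. It thus suffices
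to cover the states reached by inputs on $[-T,0]$ with sets of diameter
$1/4$.

Let $z=(1,u)$, $\nu=1+a+f+b$, and
$N=\lceil2\nu(T+\sqrt{mET})\rceil$. Split $z$ into $N$ pieces $z^i$ of
equal length. Then $2\nu z^i\in\mathcal P$. Piece $i$ acts on the state
by $x\mapsto\Phi_ix+g_i$, where
\[
\Phi_i=\sum_wI_w(z^i)X_w,\qquad
g_i=\sum_w\sum_{j=1}^mI_{wj}(z^i)X_wB_j .
\]
Here $w$ runs over the words in $\{0,\dots,p\}$, and $I_\emptyset=1$.

Given $\Lambda'\ge2$, let $k_0=\lceil2\Lambda'\rceil$. We label an input
by recording two things for each $i$. The first is the class of
$2\nu z^i$ in an optimal partition for $\Hc(k,\Lambda')$, for every
$k\le k_0$. The second is $\lfloor NE_i\rfloor$, where $E_i$ is the
energy of piece $i$. The logarithm of the number of labels is at most
\begin{equation}\label{eq:labels}
N\log(NE+1)+N\sum_{k\le k_0}\Hc(k,\Lambda').
\end{equation}

Suppose $u$ and $u'$ have the same label. Then $\|\Phi_i-\Phi_i'\|$ and
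$\|g_i-g_i'\|$ are at most
$\sum_{k\le k_0}2^{-k}e^{-\Lambda'}+2\cdot2^{-k_0}\le3e^{-\Lambda'}$.
Writing $x_i'$ for the state after $i$ pieces of $u'$, we have
\[
x_N-x_N'=\sum_{i=1}^N\Phi_N\cdots\Phi_{i+1}
\big[(\Phi_i-\Phi_i')x_{i-1}'+g_i-g_i'\big].
\]
The labels also ensure that $\sum_{j<i}E_j'+\sum_{j>i}E_j\le E+1$.
Applying~\eqref{eq:gain} with $\theta=0$ gives
\[
\|x_N-x_N'\|\le3Ne^{-\Lambda'}e^{\mu(E+1)}(1+b\sqrt{TE}).
\]
This is at most $1/4$ for $\Lambda'=\Lambda+C\log\Lambda$. Since
$N\le C\Lambda^2$, Lemma~\ref{le:cov} and~\eqref{eq:labels} finish the
proof.
\end{IEEEproof}

For the upper bound we need one modulation signal along which a linear
input can isolate any short word. Consider formal series in noncommuting
variables $Z_0,\dots,Z_p$, with the $\ell^1$ norm of the coefficients.
This norm is submultiplicative. Let $\mathsf D_\lambda$ be the
substitution $Z_j\mapsto\lambda Z_j$. A \emph{switching signal} is a
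piecewise constant function $v$ with values in
$\{0,e_1,\dots,e_p\}\subset\R^p$. It defines a series $G_v(t)$ by
\[
\dot G_v=G_v\Big(Z_0+\sum_jv_jZ_j\Big),\qquad G_v(0)=1 .
\]
Concatenating signals multiplies their series, and compressing time by a
factor $\lambda$ applies $\mathsf D_\lambda$. If
$u_j(T-t)=v_j(t)$ for $j\le p$, then $\Phi(T,T-t)$ is $G_v(t)$ evaluated
at $Z_j=X_j$.

\begin{lemma}\ttl{A signal that isolates every word}\label{le:probe}
For each integer $\ell\ge1$ there is a constant $C_\ell$ with the
following property. For every integer $s\ge1$ there are a switching
signal $v$ of duration at most one and functions $\varphi_w$,
$|w|\le s\ell$, such that
\[
\Big\|\int G_v\varphi_w\,dt-Z_w\Big\|_1\le\frac12,\qquad
\sup|\varphi_w|\le(4q^\ell)^{\ell s^2/2}(2s)^{C_\ell s}.
\]
\end{lemma}

\begin{IEEEproof}
The series truncated at degree $\ell$ form a space of dimension
$Q=1+q+\dots+q^\ell\le2q^\ell$. Let $h=1/(2Q)$. The truncated final
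values of signals of duration at most $h$ span this space. Indeed, their
span contains $e^{t_1Y_1}\cdots e^{t_kY_k}$ for small $t_i\ge0$ and
$Y_i\in\{Z_0,Z_0+Z_1,\dots,Z_0+Z_p\}$. Differentiating at zero gives all
products $Y_1\cdots Y_k$, and hence all words.

Fix $Q$ such signals whose truncated final values form a basis, and call
them \emph{segments}. If $g$ is the final value of a signal of duration
at most one, then $\|g^{\pm1}\|_1\le e^2$. Left multiplication by $g$
thus maps this basis to a basis with uniformly bounded norms and
condition number. Therefore, given any proper subspace, some segment can
be appended to the signal so that the new truncated value lies at
distance at least $c_\ell>0$ from that subspace.

Let $v^0=0$ on $[0,1]$. To build $v^s$, repeat $Q$ times the following:
append a segment, and then append a copy of $v^{s-1}$ compressed by $h$.
The total duration is at most $2Qh=1$. Let $t_r$ be the starting time of
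the $r$-th copy, and let $g_r=G_{v^s}(t_r)$. Choose the $r$-th segment so
that, after truncation, $g_r$ is at distance at least $c_\ell$ from the
span of $g_1,\dots,g_{r-1}$. The truncated $g_r$ are then a bounded basis
with determinant bounded below in terms of $\ell$ and $p$. So for each
word $w'$ with $|w'|\le\ell$ there are coefficients $\alpha_r$ such that
\[
\Upsilon_{w'}\triangleq\sum_r\alpha_rg_r=Z_{w'}+(\text{terms of degree}>\ell).
\]
For some $K\ge2$ that depends only on $\ell$ and $p$, we have
$|\alpha_r|\le K$ and
\begin{equation}\label{eq:ups}
\|\lambda^{-|w'|}\mathsf D_\lambda\Upsilon_{w'}-Z_{w'}\|_1\le K\lambda
\qquad(0<\lambda\le1).
\end{equation}

We show by induction on $s$ that for $|w|\le s\ell$ there is a function
$\psi^s_w$ such that $\Gamma^s_w=\int G_{v^s}\psi^s_w\,dt$ satisfies, for
all $0<\lambda\le1$,
\begin{equation}\label{eq:gam}
\|\lambda^{-|w|}\mathsf D_\lambda\Gamma^s_w-Z_w\|_1\le(1+K\lambda)^{s+1}-1,
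\qquad\sup|\psi^s_w|\le K^sh^{-\ell s(s-1)/2-s}.
\end{equation}
For $s=0$, take $\psi^0_\emptyset=1$. For $s\ge1$, write $w=w'w''$ with
$|w'|\le\ell$ and $|w''|\le(s-1)\ell$. Let $\psi^s_w$ vanish on the
segments, and on the $r$-th copy set
\[
\psi^s_w(t_r+ht)=\alpha_rh^{-|w''|-1}\psi^{s-1}_{w''}(t).
\]
Since $G_{v^s}(t_r+ht)=g_r\mathsf D_hG_{v^{s-1}}(t)$, we obtain
$\Gamma^s_w=\Upsilon_{w'}\,h^{-|w''|}\mathsf D_h\Gamma^{s-1}_{w''}$.
Now~\eqref{eq:ups} and the induction hypothesis at $h\lambda$
give~\eqref{eq:gam}.

To conclude, let $v$ be $v^s$ compressed by $\lambda=1/(3K(s+1))$, and
set $\varphi_w(\lambda t)=\lambda^{-|w|-1}\psi^s_w(t)$. The error is at
most $e^{1/3}-1<1/2$. The bound on $\varphi_w$ follows from
$h^{-1}\le4q^\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ct}]
\emph{Lower bound.} The assumption on $\kappa$ reads
$2\mu\kappa\log q<1$. By Proposition~\ref{pr:cov}, the set
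$\Rc(\kappa(\log n)^2)$ is covered by $e^{o(n)}$ balls of radius $1/2$.
Each has $2^{-n}$ times the volume of the unit ball.

\emph{Upper bound.} Label the nodes by the first $n$ words over
$\{0,\dots,p\}$, listed by increasing length. The longest has
$k\le1+\log n/\log q$ letters. Let $S_je_w=e_{jw}$ if $jw$ is a node, and
$S_je_w=0$ otherwise. These are the shifts of a truncated Chen--Fliess
series. They have orthogonal ranges and norm at most one on both $\ell^1$
and $\ell^2$, and $S_we_\emptyset=e_w$ for each node $w$. For small
$\eta>0$, set
\[
A=-(\gamma+\eta)I+\eta S_0,\qquad F_1=(f-\eta)I+\eta S_1,\qquad
F_j=\eta S_j\quad(2\le j\le p).
\]
Let $B_m=be_\emptyset$, and let the other columns of $B$ vanish. This
network belongs to $\Nc$.

We first prepare a small state. Take $v$ from Lemma~\ref{le:probe} with
$s=\lceil k/\ell\rceil$, let $T\le1$ be its duration, and apply
$u_j(T-t)=v_j(t)$ for $j\le p$. The multiples of the identity factor out
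of the transition matrix, so
\[
\Phi(T,T-t)e_\emptyset=\chi(t)\operatorname{diag}(\eta^{|w|})\,G_v(t)[S]e_\emptyset .
\]
Here $\chi(t)\ge e^{-a}$ is a scalar and $[S]$ denotes evaluation at
$Z_j=S_j$. Since $p<m$, the input $u_m$ is still free. The choice
$u_m(T-t)=\sum_w\alpha_w\varphi_w(t)/(b\chi(t))$ leads to the state
$\operatorname{diag}(\eta^{|w|})\Psi\alpha$, where $\Psi$ has columns
$\int G_v[S]e_\emptyset\varphi_w\,dt$. By Lemma~\ref{le:probe}, $\Psi-I$
has norm at most $1/2$ on $\ell^1$, so $\Psi^{-1}$ has norm at most $2$
there. Hence every state $y$ is reached with $\sup|u_m|\le\Theta\|y\|$,
where $\Theta\ge1$ and, for fixed $\ell$ and $\eta$,
\[
\log\Theta\le\Big(1+\frac2\ell\Big)\frac{(\log n)^2}{2\log q}+O(\log n\log\log n).
\]

We then amplify. Apply $u_1=2\gamma/f$ with all other inputs zero. The
resulting matrix $M$ satisfies $M+M^T\ge2\gamma_\eta I$, where
$\gamma_\eta=\gamma-2\eta-4\eta\gamma/f>0$. Given $\|x_f\|\le1$, let
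$\tau=\gamma_\eta^{-1}\log\Theta$ and $y=e^{-\tau M}x_f$. Then
$\|y\|\le1/\Theta$, so preparing $y$ costs at most $2$. Amplifying for
time $\tau$ takes $y$ to $x_f$. Thus
\[
\En(A,F,B)\le2+\frac{4\gamma^2}{f^2\gamma_\eta}\log\Theta .
\]
Divide by $(\log n)^2$ and let $n\to\infty$. Letting $\ell\to\infty$ and
$\eta\to0$ completes the proof.
\end{IEEEproof}

The last phase makes the network temporarily unstable. If no input can
amplify the state, the optimal cost is larger but still polynomial.

\begin{corollary}\ttl{Lossless modulation}\label{co:skew}
Let $1\le p<m$. The infimum of $\En$ over the networks in $\Nc$ with all
$F_j$ skew-symmetric is $n^{2+o(1)}$.
\end{corollary}

\begin{IEEEproof}
Now $\|\Phi(t,s)\|\le e^{-\gamma(t-s)}$ replaces~\eqref{eq:gain}. For
$E\ge3$, the proof of Proposition~\ref{pr:cov} then works with
$T=C\log E$, $N\le C\sqrt{E\log E}$ and $\Lambda'=C\log E$. If $\Rc(E)$
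contains the unit ball, \eqref{eq:labels} and Lemma~\ref{le:cov} give
$n\log2\le E^{1/2+o(1)}$.

Conversely, let $\Omega$ be real skew-symmetric with eigenvalues
$\mathrm ik$, where $k$ runs from $-(n-1)/2$ to $(n-1)/2$ in unit steps.
Set $A=-\gamma I$ and $F_1=2f\Omega/n$. Let $B_m$ be a real vector whose
coordinates in an orthonormal eigenbasis of $\Omega$ all have modulus
$b/\sqrt n$, and let the other $F_j$ and $B_j$ vanish. Apply
$u_1=\pi n/f$ on $[0,1]$. The functions $e^{2\pi\mathrm ikt}$ are
orthonormal, so the resulting linear system has Gramian at least
$e^{-2\gamma}b^2I/n$. Hence $\En\le\pi^2n^2/f^2+e^{2\gamma}n/b^2$.
\end{IEEEproof}

\section{Addition of a bilinear input to a given network}\label{sec:add}

So far we have been free to design $A$. In this section it is given. We
begin with a general upper bound, in which again $X_0=A$ and $X_j=F_j$.

\begin{proposition}\ttl{Short words give low energy}\label{pr:word}
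Consider~\eqref{eq:ct} with~\eqref{eq:act} and $\|A\|\le a$. Assume that,
for a fixed $f_0>0$,
\begin{equation}\label{eq:amp}
B_1=\dots=B_p=0,\qquad F_1+F_1^T\ge2f_0I .
\end{equation}
Let $d\ge2$ be an integer. Suppose that for every unit vector $\xi$ there
are a word $w$ with $|w|\le d$ and an index $i$ such that
$|\xi^TX_wB_i|\ge e^{-d}$. Then $\En(A,F,B)\le Cd\log(nd)$.
\end{proposition}

\begin{IEEEproof}
We first detect each direction with a short signal. Let $Y_0=A$ and
$Y_j=A+F_j$. Then $X_w$ is a signed sum of at most $2^d$ products of the
$Y_j$. So for each unit $\xi$ some product with $k\le d$ factors
satisfies $|\xi^TY_{j_1}\cdots Y_{j_k}B_i|\ge(2e)^{-d}$. The entire
function
\[
\psi(s)=s^{-k}\xi^T(e^{sY_{j_1}}-I)\cdots(e^{sY_{j_k}}-I)B_i
\]
has $|\psi(0)|\ge(2e)^{-d}$, and $|\psi|\le C^d$ on the unit disk.

Let $0<h\le1/12$. On $[h/2,h]$, the Taylor polynomial of degree $r$
approximates $\psi$ within $C^d12^{-r}$. By the extremal property of the
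Chebyshev polynomial $T_r$, a polynomial of degree $r$ bounded by one on
$[h/2,h]$ is bounded by $T_r(3)\le6^r$ at zero. Hence
\[
(2e)^{-d}\le6^r\max_{[h/2,h]}|\psi|+C^d2^{-r}.
\]
Taking $r$ to be a large multiple of $d$ gives
$\max_{[h/2,h]}|\psi|\ge e^{-Cd}$. We now expand the product in $\psi$
into $2^k$ terms. One of them provides a switching signal $v$ of duration
at most $dh$ whose final value, evaluated at $Z_j=X_j$, satisfies
$|\xi^TG_vB_i|\ge e^{-Cd}h^d$.

Next we combine such signals. Let $N=\lceil C_1(nd)^2\rceil$, with $C_1$
chosen below, and let $h=1/(12dN)$. A concatenation of at most $N$ of
them has duration less than one, so its matrix $G$ satisfies
$\|G^{\pm1}\|\le C$. Apply the previous step to $G^T\xi/\|G^T\xi\|$. It
shows that, for any unit $\xi$, appending one more signal produces a
column $g$ of the new matrix $GB$ with
$|\xi^Tg|\ge\sigma\triangleq(dN)^{-Cd}$.

We use a standard determinant-doubling argument. Start from
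$P=\sigma^2I/2$. While $\lambda_{\min}(P)<\sigma^2$, choose $\xi$ to be a
corresponding unit eigenvector, append a signal as above, and add $gg^T$
to $P$. Each step multiplies $\det P$ by $1+g^TP^{-1}g\ge2$. If $N$ steps
were performed, we would have
\[
2^N\le(1+CN/\sigma^2)^n\le(dN)^{Cnd},
\]
with $C$ independent of $C_1$. This is false for large $C_1$. So the
procedure stops earlier, with $\sum gg^T\ge\sigma^2I/2$.

Extend the resulting signal by zero to $[0,1]$. For each unit $\xi$, the
function $t\mapsto\|\xi^TG(t)B\|$ is $C$-Lipschitz and somewhere at least
$\sigma/\sqrt{2N}$. It follows that
\[
\int_0^1GBB^TG^Tdt\ge c(\sigma/\sqrt N)^3I\ge\Theta^{-2}I,
\qquad\Theta=(nd)^{Cd}.
\]
Apply the time-reversed signal through the first $p$ inputs.
By~\eqref{eq:amp}, the other inputs then reach any $y$ with total energy
at most $1+\Theta^2\|y\|^2$. Finally, the constant input $u_1=(a+1)/f_0$
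gives $M+M^T\ge2I$. Amplifying for time $\log\Theta$, as in the proof of
Theorem~\ref{th:ct}, yields the bound.
\end{IEEEproof}

We regard $A_{ij}\ne0$, with $i\ne j$, as an edge from $j$ to $i$.
Degrees refer to the underlying undirected graph.

\begin{theorem}\ttl{One driver node and one bilinear input}\label{th:net}
Let $n\ge2$ and $\|A\|\le a$, and suppose the graph of $A$ has degree at
most $\Delta$. Suppose every node can be reached from node~$1$ by a
directed path of at most $D$ edges, each with weight of magnitude at
least $\omega>0$. Let $p=1$, $m=2$ and $B=[\,0\ \ be_1\,]$. Then, with
$C$ depending only on $a,\Delta,\omega,f,b$:
\begin{enumerate}
\item[(i)] In continuous time, some diagonal $F$ with entries in
$[f/2,f]$ gives $\En(A,F,B)\le CD\log n$.
\item[(ii)] In discrete time, some $F$ with $\|F\|\le f$, supported on
the diagonal and on the edges of $A$, gives $\En(A,F,B)\le Cn$.
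\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) We may assume $D<n$. Color the nodes greedily with $\Delta^2+1$
colors so that nodes at distance one or two have different colors. Assign
equally spaced values in $[f/2,f]$ to the colors, and let $F_{ii}$ be the
value of the color of $i$. Let $\Pi_i$ be the coordinate projection onto
the nodes with the color of $i$. By Lagrange interpolation, $\Pi_i$ is a
polynomial in $F$ of degree at most $\Delta^2$ with bounded coefficients.

For an edge from $j$ to $i$, the coloring gives $\Pi_iAe_j=A_{ij}e_i$.
Following a path from node~$1$, we write each $e_i$ as a combination of
vectors $X_we_1$ with $|w|\le(\Delta^2+1)D$, whose coefficients have
$\ell^1$ norm at most $C^D$. Every unit vector has a coordinate of
magnitude at least $n^{-1/2}\ge(\Delta+1)^{-D/2}$. Hence
Proposition~\ref{pr:word} applies with $d\le CD$.

(ii) Choose a directed spanning tree rooted at node~$1$. Let $J_{ij}=1$
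if $j$ is the parent of $i$, and $J_{ij}=0$ otherwise, so that
$\|J\|\le\sqrt\Delta$. Put $\lambda_i=3+i/n$ and
$H=\operatorname{diag}(\lambda_i)+J/\Delta$. Then $\|H\|\le5$ and
$\|H^{-1}\|\le1/2$. Set $F=f(H-A)/(5+a)$. The constant input
$u_1=(5+a)/f$ makes $M(u)=H$.

Let $1=i_0,\dots,i_k=i$ be the tree path to $i$. For a polynomial $g$,
the $i$-th entry of $g(H)e_1$ is $\Delta^{-k}$ times the divided
difference $g[\lambda_{i_0},\dots,\lambda_{i_k}]$. Indeed, for
$g(z)=z^r$ both equal $\Delta^{-k}$ times the complete symmetric
polynomial of degree $r-k$ in these points. By Newton's interpolation
formula, $g(H)e_1=y$ holds as soon as
\[
g(\lambda_i)=\sum_{l=0}^k\Delta^ly_{i_l}\prod_{r<l}(\lambda_i-\lambda_{i_r})
\qquad\text{for every }i .
\]
These values are bounded by $n\Delta^n\|y\|$. The coefficients of the
$i$-th Lagrange polynomial for $\lambda_1,\dots,\lambda_n$ have $\ell^1$
norm at most $(5n)^{n-1}/((i-1)!(n-i)!)\le C^n$. So we can take $g$ of
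degree less than $n$, with coefficients of norm at most $C^n\|y\|$. Used
as the values of $bu_2$, they steer the state to $y$ in $n$ steps.

Given $\|x_f\|\le1$, take $y=H^{-r}x_f$, where $r$ is a large enough
constant multiple of $n$. Then $u_2$ has energy at most one, and $r$
further steps lead to $x_f$. The total energy is at most $Cn$.
\end{IEEEproof}

When $\|A\|\le\rho$, Theorem~\ref{th:dt} shows that the order in (ii)
cannot be improved by any fixed number of bounded actuators. When
$A+A^T\le-2\gamma I$ and $D=O(\log n)$, as in expanders and balanced
trees, Theorem~\ref{th:ct} shows the same for (i). Both statements
include symmetric networks, whose energy under linear control is
exponential.

Proposition~\ref{pr:word} also explains what the Gramian measures. In
continuous time, $\W$ solves $\mathcal L(\W)+BB^T=0$, where
$\mathcal L(P)=AP+PA^T+\sum_jF_jPF_j^T$. The lower bound below is due to
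Redmann.

\begin{corollary}\ttl{The Gramian on a logarithmic scale}\label{co:gram}
Consider a network in $\Nc$ that satisfies~\eqref{eq:amp}, with
$pf^2<2\gamma$. Suppose that $\W>0$ and
$L=\log(1/\lambda_{\min}(\W))\ge2$. Then
\[
L/2\le\En(A,F,B)\le CL\log(nL).
\]
\end{corollary}

\begin{IEEEproof}
In the Frobenius inner product, $\mathcal L$ is bounded and
$\langle P,\mathcal L(P)\rangle\le-(2\gamma-pf^2)\langle P,P\rangle$. In
particular $\mathcal L$ is Hurwitz. Under this condition,
\cite[Corollary~4.2]{Red} gives $|\xi^Tx|^2\le\lambda Ee^E$ for
$x\in\Rc(E)$ and any unit eigenvector $\xi$ of $\W$ with eigenvalue
$\lambda$. Taking $x=\xi$ and using $E\le e^E$ yields the lower bound.

For a small constant $h>0$, the operator $I+h\mathcal L$ has norm at most
some constant $\vartheta<1$, and
$\W=h\sum_{k\ge0}(I+h\mathcal L)^k(BB^T)$. Expanding the terms with
$k\le r$ gives, for every unit $\xi$,
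\[
e^{-L}\le\xi^T\W\xi\le C^r\max_{|w|\le r,\,i}|\xi^TX_wB_i|^2+C\vartheta^r .
\]
Take $r$ to be a large multiple of $L$. Then Proposition~\ref{pr:word}
applies with $d\le CL$.
\end{IEEEproof}

We close with two examples.

\begin{example}\ttl{The logarithmic factor is needed}
Let $S_0,S_1$ be the shifts on the first $n$ binary words. Take $p=3$,
$m=4$, $3f^2<2\gamma$ and $\eta=f/2$. Set $A=-\gamma I$,
$(F_1,F_2,F_3)=\eta(I,S_0,S_1)$, and let $B_4=be_\emptyset$ be the only
nonzero column of $B$. The Gramian is diagonal, with entries
$b^2\eta^{2|w|}/(2\gamma-\eta^2)^{|w|+1}$. Hence $L$ has order $\log n$,
whereas $\En\ge c(\log n)^2$ by Theorem~\ref{th:ct}. The upper bound of
Corollary~\ref{co:gram} is thus attained up to a constant.\fin
\end{example}

\begin{example}\ttl{Weak uniform modulation of self-loops}
Consider the discrete-time line of~\cite[Example~4]{ZC}, with
$A_{ij}=1/4$ for $|i-j|\le1$ and $F=(0.9/n)I$, driven at node~$1$. By
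\cite[Theorem~6]{ZC}, $\lambda_{\min}(\W)$ is exponentially small. The
recursion $e_{i+1}=(4A-I)e_i-e_{i-1}$, with $e_0=0$, shows that every $y$
is reached by a linear input of norm at most $C^n\|y\|$. The modulation
$u_1=3n/0.9$ gives $M=A+3I$, whose inverse has norm at most $1/2$.
Applying it for $O(n)$ steps yields $\En=O(n^3)$. The exponential energy
inferred in~\cite{ZC} therefore depends on the amplitude constraint
imposed there.\fin
\end{example}

\section{Conclusions}\label{sec:con}

We have found the least worst-case energy of bounded contractive bilinear
networks with a fixed number of inputs, including its leading constant.
It grows like $n$ in discrete time and, given a separate linear input,
like $(\log n)^2$ in continuous time. One bilinear input attains these
orders on broad classes of given networks.

Several questions remain. The networks that attain the constants are
directed, and we do not know the best constants for symmetric networks.
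In continuous time with $p=m$, we have proved only the lower bound. Our
continuous-time controls of order $(\log n)^2$ amplify a very small
state, so their behavior under noise needs separate study. Finally, it is
open whether a discrete-time network with an amplifying input and
separate linear inputs always has energy of order
$n+\log(1/\lambda_{\min}(\W))$.

\end{document}
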